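\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ft}{\widetilde{F}}

\begin{document}
\title{Controlled Islanding and Reconnection Beyond $1-1/e$:\\ Guarantees for Every Nonincreasing Supermodular Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlled islanding contains a fault by splitting a networked dynamical system into islands, some of which are later reconnected. Cheng and Clark expressed the Lyapunov-penalized cost of this decision as a function $F$ on the bases of a graphic matroid. They extended it to a nonincreasing supermodular function $\Ft$ and showed that local search attains $1/2$ of the largest value of $\Ft(\emptyset)-F$. This paper improves that ratio for the same nonlinear model. The new guarantees hold for all such extensions at once, and the algorithms evaluate none of them. On every $N$-node network, a deterministic algorithm attains $3/4$ with $2N$ evaluations of an island penalty, and a randomized algorithm attains $3-\sqrt5>0.763$ in expectation. On planar networks, and on all networks that exclude a fixed minor, the ratio $1-\epsilon$ is attained in polynomial time for every fixed $\epsilon>0$. The ratio $3/4$ follows from a stronger additive bound: the excess cost over any basis is at most one quarter of the sensitivity of that basis, a quantity defined from $F$ alone. We prove that this constant $1/4$ cannot be reduced in polynomial time unless $\mathrm P=\mathrm{NP}$.
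\end{abstract}

\section{Introduction}
A fault in an interconnected dynamical system can spread along the couplings between its subsystems. Controlled islanding stops the spread by removing couplings and giving up the parts of the network that cannot be saved. After the other parts have settled, some couplings can be restored. The two decisions have to be made together, and both are subject to stability requirements.

Cheng and Clark \cite{cheng} formulated this joint problem for nonlinear networks. They encoded the decisions as the bases of a graphic matroid and penalized violations of Lyapunov conditions at sample states. They proved that the resulting cost $F$ has a nonincreasing supermodular extension $\Ft$. Their performance guarantee \cite[Thm.~2]{cheng} states that, as the stopping tolerance tends to zero, local search returns a basis $A$ with
\begin{equation}\label{eq:ratio}
\Ft(\emptyset)-F(A)\ \ge\ \rho\,\bigl(\Ft(\emptyset)-F^*\bigr)
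\end{equation}
for $\rho=1/2$, where $F^*$ is the minimum cost.

The strength of \eqref{eq:ratio} depends on the offset $\Ft(\emptyset)$ as well as on $\rho$. General submodular maximization raises $\rho$ to $1-1/e$ for an extension that the algorithm can evaluate, but that extension may have a very large offset. We therefore require \eqref{eq:ratio} for every nonincreasing supermodular extension simultaneously, and call $\rho$ a \emph{uniform ratio}. Our algorithms allow arbitrary dynamics and sample sets. The contributions are the following.
\begin{itemize}
\item On every network, we obtain uniform ratio $3/4$ with $2N$ evaluations of the island penalty (Theorem~\ref{thm:three}). We also obtain uniform ratio $3-\sqrt5$ in expectation, with an expected $O(M^2)$ evaluations of $F$ (Theorem~\ref{thm:random}). Here $N$ and $M$ are the numbers of nodes and edges.
\item For every fixed $\epsilon>0$, we obtain uniform ratio $1-\epsilon$ in polynomial time on networks that exclude a fixed minor, with no bound on the degrees. The same holds on geometric graphs in the plane with bounded degree and given node locations (Theorem~\ref{thm:scheme}).
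\item We replace the offset by a sensitivity $\Lambda(O)\le\Ft(\emptyset)-F(O)$ and prove $F(A)\le F(O)+\Lambda(O)/4$ for every basis $O$. Achieving a constant below $1/4$ is NP-hard, even for linear dynamics. So is achieving any multiplicative approximation of $F^*$, and hence an additive term is needed in this generality (Theorem~\ref{thm:hard}).
\end{itemize}
The optimality statement concerns the sensitivity bound. We do not determine the best uniform ratio on general networks.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the model and background. Section~\ref{sec:problem} defines uniform ratios and sensitivity. Section~\ref{sec:alg} gives the algorithms, their analysis, and the hardness result. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Submodular methods have been applied to islanding with power-system metrics \cite{liu,niu} and with Lyapunov conditions \cite{cheng}. The guarantees in \cite{niu,cheng} are $1/2$ bounds of the kind proved for local search by Fisher, Nemhauser, and Wolsey \cite{fisher}. The model, the Lyapunov conditions, and the matroid used below are those of \cite{cheng}.

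For monotone submodular maximization over a general matroid, the optimal ratio with polynomially many value queries is $1-1/e$ \cite{calinescu,nemhauser}. It is attained up to $\epsilon$ by a deterministic algorithm \cite{buchbinder}. Pedramfar and Aggarwal \cite{pedramfar} recently showed that the optimal ratio is only $1/2$ when every query must be a basis. Our ratios exceed both thresholds because they use two further properties of islanding: the penalty is a sum over islands, and many bases describe the same decision.

Several of our tools are known. Lemma~\ref{lem:weights} is the greedy vector of Edmonds \cite{edmonds}, which we use as in arguments based on fractional subadditivity \cite{feigewelfare}. Lemma~\ref{lem:exchange} is the standard local-search inequality \cite{fisher,lee}. Basis exchanges driven by a Poisson clock appear in \cite{ganz}. The approximation scheme uses the shifting technique \cite{baker,hochbaum} and the decomposition of Klein, Plotkin, and Rao \cite{kpr}. Its treatment of high-degree nodes starts from a weighted form of the multiple exchange property of Greene and Magnanti \cite{greene}. The hardness proof combines Label Cover with partition systems, following Feige \cite{feigecover} and Khot et al.\ \cite{khot}.

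\section{Preliminaries}\label{sec:prelim}
This section recalls the network model of \cite{cheng} and the combinatorial facts that the proofs require.

\subsection{Notation}
We write $[k]\triangleq\{1,\dots,k\}$, $\{x\}_+\triangleq\max\{x,0\}$, and $w(S)\triangleq\sum_{z\in S}w(z)$. The sets $S\cup\{z\}$ and $S\setminus\{z\}$ are abbreviated as $S+z$ and $S-z$. The network is a connected simple graph $\G=(\V,\E)$ with $N\ge2$ nodes and $M$ edges. The neighbor set of node $i$ is $\mathcal N_i$, and $\delta(X)$ is the set of edges with exactly one endpoint in $X$.

\subsection{System, Islanding, and Reconnection Models}\label{sec:model}
The node dynamics are $\dot x_i=f_i(x_i)+\sum_{j}f_{ij}(x_i,x_j)$. The functions are locally Lipschitz, and the sum runs over the edges at $i$ that are in service.

A \emph{strategy} partitions $\V$ into connected \emph{islands}, labels each island stable or unstable, and selects a set $\E^{\rm rec}$ of edges that join distinct islands labeled stable. The set $\E^{\rm cut}$ of all edges between distinct islands is removed first, and $\E^{\rm rec}$ is restored later. Unless we speak of convergence, ``stable'' and ``unstable'' refer to these labels. Let $Z$ be the set of nodes in unstable islands. Given nonnegative costs $c$ on nodes and edges, and constants $0<\alpha_1<\alpha_0$, the operating cost is
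\[
F_1\triangleq c(Z)+\alpha_0c(\E^{\rm cut})-\alpha_1c(\E^{\rm rec})\ \ge\ 0 .
\]

Stability is certified by continuously differentiable functions $W_i(x_i)$ and $W_{ij}(x_i,x_j)$. Each $W_i$ is positive definite and radially unbounded, and $0\le W_{ij}\le\theta_iW_i+\theta_jW_j$ for constants $\theta_i\ge0$. Let $W^X$ be the sum of these functions over the nodes and edges inside $X$. Fix $k_1\ge k_2>0$. For $R\subseteq\delta(X)$, put $g_i\triangleq f_i+\sum_{j\in\mathcal N_i\cap X}f_{ij}$ and $u_i\triangleq\sum_{j:(i,j)\in R}f_{ij}$, and define
\begin{align*}
\Phi_X&\triangleq\sum_{i\in X}\frac{\partial W^X}{\partial x_i}g_i+k_1W^X,\\
\Psi_{X,R}&\triangleq\sum_{i\in X}\frac{\partial W^X}{\partial x_i}u_i
+\sum_{i\in X}\sum_{j:(i,j)\in R}\Bigl(\frac{\partial W_{ij}}{\partial x_i}(g_i+u_i)+\frac{k_2}{2}W_{ij}\Bigr)-(k_1-k_2)W^X .
\end{align*}
Fix $\beta\ge\gamma>0$ such that $W^{\V}\le\beta$ at every possible initial state, and let $\eta\triangleq\max_i|\mathcal N_i|\theta_i$. Put $\Omega\triangleq\{W^{\V}\le(1+\eta)\beta\}$ and $\widehat\Omega\triangleq\{W^{\V}\le(1+\eta)\gamma\}$.

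Call $(X,R)$ \emph{certified} if $\Phi_X\le0$ on $\Omega$ and $\Psi_{X,R}\le0$ on $\widehat\Omega$. Call a strategy certified if $(X,\E^{\rm rec}\cap\delta(X))$ is certified for each stable island $X$. By \cite[Props.~1 and~2]{cheng}, the stable islands of a certified strategy converge to the origin. The components formed from them by reconnection also converge, from all sufficiently small initial states.

\subsection{Submodular Functions and Matroids}
A set function $\sigma$ is submodular if $\sigma(S+z)-\sigma(S)\ge\sigma(T+z)-\sigma(T)$ whenever $S\subseteq T$ and $z\notin T$. It is supermodular if $-\sigma$ is submodular. The rank function of a matroid is submodular, so the \emph{nullity} $\nu(S)\triangleq|S|-\operatorname{rank}(S)$ is supermodular. In the next two lemmas, $\sigma$ is nondecreasing and submodular, with $\sigma(\emptyset)=0$.

\begin{lemma}[\cite{edmonds}]\label{lem:weights}
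For every set $O$, there are weights $w\ge0$, vanishing outside $O$, such that $w(O)=\sigma(O)$ and $w(S)\le\sigma(S)$ for all $S$.
\end{lemma}
\begin{proof}
Order $O$ as $o_1,o_2,\dots$ and let $w(o_j)=\sigma(\{o_1,\dots,o_j\})-\sigma(\{o_1,\dots,o_{j-1}\})$. Adding the elements of $S\cap O$ in this order gives $w(S)\le\sigma(S\cap O)\le\sigma(S)$.
\end{proof}

\begin{lemma}[\cite{fisher,lee}]\label{lem:exchange}
For bases $B$ and $O$ of a matroid, there is a bijection $\pi:B\setminus O\to O\setminus B$ such that each $B-z+\pi(z)$ is a basis and
\[
\sum_{z\in B\setminus O}\bigl[\sigma(B-z+\pi(z))-\sigma(B)\bigr]\ \ge\ \sigma(B\cup O)+\sigma(B\cap O)-2\sigma(B).
\]
\end{lemma}
\begin{proof}
Brualdi's exchange theorem \cite{brualdi} gives a bijection for which each $B-z+\pi(z)$ is a basis. Each summand is at least $[\sigma(B+\pi(z))-\sigma(B)]-[\sigma(B)-\sigma(B-z)]$. The first brackets sum to at least $\sigma(B\cup O)-\sigma(B)$, and the second to at most $\sigma(B)-\sigma(B\cap O)$.
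\end{proof}

\subsection{Graphs with an Excluded Minor}
A graph is $K_r$-minor-free if the complete graph $K_r$ cannot be obtained from a subgraph by contracting edges. Planar graphs are $K_5$-minor-free. An \emph{$L$-chop with offset $\theta$} runs a breadth-first search in each component of a graph. It then deletes the edges between levels $j$ and $j+1$ for all $j\equiv\theta\pmod L$.

\begin{lemma}[\cite{mader,kpr}]\label{lem:minor}
For each $r$, there are positive integers $d$ and $g$ and a function $D$ such that every $K_r$-minor-free graph has the following properties.
\begin{enumerate}
\item[(i)] Every nonempty subgraph has a node of degree at most $d$.
\item[(ii)] After $g$ successive $L$-chops with any offsets, two nodes in the same component are at distance at most $D(L)$ in the original graph.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}\label{sec:problem}
We first describe the objective and its matroid representation, and then define the two kinds of guarantee that we study.

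\subsection{Optimization Formulation}
We allow any objective of the form
\begin{equation}\label{eq:F}
F\triangleq F_1+\sum_{X\text{ a stable island}}h\bigl(X,\E^{\rm rec}\cap\delta(X)\bigr),
\end{equation}
where the \emph{island penalty} $h$ is finite and nonnegative. The sampled objective of \cite[Thm.~2]{cheng} is the case
\begin{equation}\label{eq:sampled}
h(X,R)=\frac{\alpha_2}{|\Omega_{\rm s}|}\sum_{x\in\Omega_{\rm s}}\{\Phi_X(x)\}_++\frac{\alpha_3}{|\widehat\Omega_{\rm s}|}\sum_{x\in\widehat\Omega_{\rm s}}\{\Psi_{X,R}(x)\}_+ ,
\end{equation}
with $\alpha_2,\alpha_3>0$ and finite sample sets $\Omega_{\rm s}\subseteq\Omega$ and $\widehat\Omega_{\rm s}\subseteq\widehat\Omega$. Replacing the averages by integrals gives the objective of \cite[Thm.~1]{cheng}. In running times, an evaluation of $h$ counts as one step.

The augmented graph of \cite{cheng} replaces each edge $e$ of $\G$ by a path with three edges $a_e,m_e,b_e$, in this order. We call them the \emph{triple} of $e$. It also has two new nodes joined by an edge $e_0$. Each $i\in\V$ is joined to the first new node by an edge $s_i$ and to the second by an edge $d_i$. We call $s_i$ and $d_i$ the \emph{roots} at $i$. Let $E_a,E_m,E_b,E_s,E_d$ be the sets of all elements of the five types.

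The \emph{bases} are the spanning trees of the augmented graph that contain $e_0$. They are the bases of a graphic matroid \cite{cheng}, and each has $N+2M+1$ elements. An edge of $\G$ is \emph{full} in a set if the set contains its whole triple. The two inner nodes of a path remain attached only if at most one of its edges is missing. Hence a set is a basis exactly when:
\begin{itemize}
\item it contains $e_0$ and at least two elements of each triple;
\item its full edges form a forest on $\V$;
\item it contains exactly one root in each component of this forest.
\end{itemize}

The components are the islands. An island is stable if its root is in $E_s$. An edge $e$ between distinct stable islands is reconnected if $m_e$ is missing. Every strategy arises in this way, and we regard $F$ as a function on bases, with minimum $F^*$. Directly from these rules, the following operations turn a basis into a basis with the same strategy:
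\begin{enumerate}
\item[(R1)] moving a root to another node of its island while keeping its type;
\item[(R2)] replacing $a_e$ by $b_e$, or conversely, when exactly one of them is present.
\end{enumerate}
By (R2), some optimal basis contains $E_b$.

\subsection{Problem Statement}
An \emph{extension} is a nonincreasing supermodular function $\Ft$, defined on all subsets of the ground set, that agrees with $F$ on bases. We write $\sigma\triangleq\Ft(\emptyset)-\Ft$. This function satisfies the hypotheses of Lemmas~\ref{lem:weights} and~\ref{lem:exchange}.

Extensions always exist. Indeed, any function on an antichain of sets extends to a supermodular function \cite{bhaskar}, and adding a large multiple of $N+2M+1-|S|$ makes it nonincreasing.

\begin{definition}[Uniform ratio]
A basis $A$ has uniform ratio $\rho$ if \eqref{eq:ratio} holds for every extension. A random basis has uniform ratio $\rho$ in expectation if this holds with $\mathbb E[F(A)]$ in place of $F(A)$.
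\end{definition}

\begin{problem}
Given $\G$, the costs, and a procedure for evaluating $h$, compute a basis with as large a uniform ratio as possible.
\end{problem}

\begin{remark}\label{rem:offset}
The proof of \cite[Thm.~2]{cheng} applies to every extension, so exact local optima have uniform ratio $1/2$. We compare with this strongest reading of that theorem. For the particular extension built in \cite[App.~B]{cheng}, the node-cost terms alone give $\Ft(\emptyset)\ge N(N+2M)c(\V)$. With that offset, declaring the whole network unstable already satisfies \eqref{eq:ratio} with $\rho=1-1/(N(N+2M))$.

The uniform ratio of that strategy can nevertheless be zero. Take unit node costs, zero edge costs, and $h(X,R)=|X|-1$. Then $\Ft(S)=N-|S\cap E_s|$ is an extension, $F^*=0$, and the strategy costs $N=\Ft(\emptyset)$.
\end{remark}

The next quantity measures how quickly the cost can grow when elements of a basis are lost. It involves no extension.

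\begin{definition}[Sensitivity]
Weights $w\ge0$ that vanish outside a basis $O$ are \emph{valid for $O$} if
\[
F(B)\le F(O)+w(O\setminus B)\qquad\text{for every basis }B.
\]
The sensitivity $\Lambda(O)$ is the minimum of $w(O)$ over all valid weights.
\end{definition}

\begin{lemma}\label{lem:sens}
For every extension and every basis $O$, the weights of Lemma~\ref{lem:weights} are valid for $O$, and so $\Lambda(O)\le\sigma(O)$. In particular, if $F(A)\le F(O)+\theta\Lambda(O)$ for an optimal basis $O$ and some $\theta\ge0$, then $A$ has uniform ratio $1-\theta$.
\end{lemma}
\begin{proof}
We have $F(B)-F(O)=\sigma(O)-\sigma(B)\le w(O)-w(B)=w(O\setminus B)$. The last claim follows from $\sigma(O)-\sigma(A)=F(A)-F(O)\le\theta\sigma(O)$.
\end{proof}

\section{Algorithms and Optimization Analysis}\label{sec:alg}
The analysis modifies an unknown good basis until it belongs to a family over which $F$ is easy to minimize. We arrange several such modifications so that each element of the good basis is lost in few of them.

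\subsection{General Networks}
Algorithm~\ref{alg:general} forms three strategies and then improves the third by random exchanges. We use the constants
\[
n\triangleq N+M,\qquad P\triangleq E_b+e_0,\qquad \varphi\triangleq(\sqrt5-1)/2 .
\]

\begin{algorithm}[h]
\caption{Islanding and Reconnection on a General Network}\label{alg:general}
\begin{algorithmic}[1]
\State Let $A_1$ be a basis in which $\V$ is one unstable island.
\State Let $A_2$ be a basis with singleton islands and no reconnection, in which $\{i\}$ is stable exactly when $h(\{i\},\emptyset)\le c(i)$.
\State Let $A_3=\{e_0\}\cup E_s\cup E_a\cup E_b$, which has stable singleton islands and reconnects every edge.
\State Set $B_0=A_3$, and draw $T$ from the Poisson distribution with mean $n\ln(1/\varphi)$.
\For{$t=0,\dots,T-1$}
\State Choose $z\in B_t\setminus P$ uniformly at random.
\State Let $B_{t+1}$ be a cheapest basis that contains $B_t-z$.
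\EndFor
\State \Return a cheapest of $A_1$, $A_2$, and $B_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:three}
If $w$ is valid for a basis $O$, then
\begin{align*}
F(A_1)&\le F(O)+w(E_s),\\
F(A_2)&\le F(O)+\min\{w(E_a),w(E_b)\},\\
F(A_3)&\le F(O)+w(E_m\cup E_d).
\end{align*}
\end{lemma}
\begin{proof}
Replace every $s_i\in O$ by $d_i$. The resulting basis $B$ has only unstable islands, so $F(B)\ge c(\V)=F(A_1)$. Since $O\setminus B\subseteq E_s$, the first inequality follows.

Next let $B$ consist of $e_0$, $E_m$, $E_b$, the roots of $O$, and $d_i$ for every node $i$ at which $O$ has no root. This basis has singleton islands and no reconnection. Any such strategy costs $\alpha_0c(\E)$ plus, for each $i$, either $c(i)$ or $h(\{i\},\emptyset)$ according to its label. Thus $F(A_2)\le F(B)$. Since $O\setminus B\subseteq E_a$, we get $F(A_2)\le F(O)+w(E_a)$. Interchanging $E_a$ and $E_b$ completes the second inequality.

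The third holds because $O\setminus A_3\subseteq E_m\cup E_d$.
\end{proof}

\begin{theorem}\label{thm:three}
Let $F$ be any objective of the form \eqref{eq:F}. A cheapest basis $A$ among $A_1,A_2,A_3$ is found with $2N$ evaluations of $h$ and $O(M)$ other operations. It satisfies
\begin{equation}\label{eq:quarter}
F(A)\le F(O)+\tfrac14\Lambda(O)\qquad\text{for every basis }O.
\end{equation}
In particular, $A$ has uniform ratio $3/4$.
\end{theorem}
\begin{proof}
Only the values $h(\{i\},\emptyset)$ and $h(\{i\},\delta(\{i\}))$ are needed. The sets $E_s$, $E_a$, $E_b$, and $E_m\cup E_d$ are disjoint. Hence Lemma~\ref{lem:three} gives
\[
4F(A)\le F(A_1)+2F(A_2)+F(A_3)\le4F(O)+w(O)
\]
for every valid $w$. Minimize over $w$ and apply Lemma~\ref{lem:sens}.
\end{proof}

The three strategies are crude, so Theorem~\ref{thm:three} also shows that a guarantee \eqref{eq:ratio} with $\rho\le3/4$ demands little, whichever extension is chosen. The random exchanges go past this level. If $A_1$ and $A_2$ are both poor, then $A_3$ contains a large share of an optimal basis, and a short sequence of exchanges retains much of that share.

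\begin{theorem}\label{thm:random}
For any objective of the form \eqref{eq:F}, the output of Algorithm~\ref{alg:general} always satisfies \eqref{eq:quarter} and has uniform ratio $3-\sqrt5$ in expectation. The expected number of evaluations of $F$ is $O(M^2)$.
\end{theorem}
\begin{proof}
An exchange never increases $F$, because $B_t$ is itself a candidate for $B_{t+1}$. This gives \eqref{eq:quarter}. Each iteration compares $O(M)$ bases, and $\mathbb E[T]=O(M)$.

Fix an extension and an optimal basis $O\supseteq P$. If $\sigma(O)=0$, then \eqref{eq:ratio} is immediate. Otherwise, take $w$ from Lemma~\ref{lem:weights} and rescale $\sigma$ and $w$ so that $\sigma(O)=w(O)=1$. Let $\kappa\triangleq2\varphi-1$, so that $1-\kappa=3-\sqrt5$.

If one of $w(E_s)$, $w(E_a)$, $w(E_b)$ is at most $\kappa$, then Lemmas~\ref{lem:sens} and~\ref{lem:three} give $\max\{\sigma(A_1),\sigma(A_2)\}\ge1-\kappa$, and we are done. We may therefore assume that
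\[
p\triangleq w(P)>\kappa,\qquad q\triangleq w(E_s\cup E_a)>2\kappa .
\]

Regard $B_t$ as defined for all $t\ge0$, independently of $T$. Every $B_t$ contains $P$ and exactly $n$ other elements. Each element of $E_s\cup E_a$ avoids selection in the first $t$ iterations with probability $(1-1/n)^t$. Thus
\[
\mathbb E[\sigma(B_t\cap O)]\ge\mathbb E[w(B_t)]\ge p+q(1-1/n)^t .
\]
Since $P\subseteq O$, each $z\in B_t\setminus O$ is selected with probability $1/n$. In that case, $B_{t+1}$ is at least as good as the basis $B_t-z+\pi(z)$ of Lemma~\ref{lem:exchange}. The other selections do not decrease $\sigma$. With $\sigma_t\triangleq\mathbb E[\sigma(B_t)]$ and $\sigma(B_t\cup O)\ge1$, that lemma yields
\[
\sigma_{t+1}\ge\Bigl(1-\frac2n\Bigr)\sigma_t+\frac{1+p+q(1-1/n)^t}{n},\qquad \sigma_0\ge p+q .
\]
As $n\ge3$, induction on $t$ gives
\[
\sigma_t\ge\frac{1+p}{2}+q\Bigl(1-\frac1n\Bigr)^t-\frac{1-p}{2}\Bigl(1-\frac2n\Bigr)^t .
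\]
The Poisson distribution satisfies $\mathbb E[(1-j/n)^T]=\varphi^j$ for $j=1,2$. Using $\varphi^2=1-\varphi$, we conclude that
\[
\mathbb E[\sigma(B_T)]\ge\frac{1-\varphi^2}{2}+\frac{1+\varphi^2}{2}\,p+\varphi q
\ge\frac\varphi2+(2\varphi-1)\Bigl(1+\frac{3\varphi}{2}\Bigr)=2-2\varphi=1-\kappa .\qedhere
\]
\end{proof}

\subsection{Minor-Free and Geometric Networks}
We next divide the network into small parts and optimize each part exactly. Nodes of high degree obstruct this plan: a star cannot be divided into small parts without cutting most of its edges. We set such nodes aside, and show that labeling all of them unstable loses little with respect to any extension.

\begin{definition}[Decomposition]
An $(\ell,K)$-decomposition of $\G$ consists of a possibly empty set $H\subseteq\V$ of \emph{hubs} and the following data.
\begin{enumerate}
\item[(i)] A forest $J\subseteq\E$ with $\ell|H|$ distinct edges $e_{v,t}$, for $v\in H$ and $t\in[\ell]$, where $e_{v,t}$ is incident to $v$.
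\item[(ii)] A nonempty list of partitions of $\V\setminus H$ into parts of at most $K$ nodes. Each edge of $\G-H$ joins different parts in at most a fraction $1/\ell$ of these partitions.
\end{enumerate}
\end{definition}

A \emph{geometric graph} has nodes at given locations in the plane, with two nodes adjacent exactly when their distance is at most a common threshold.

\begin{lemma}\label{lem:decomp}
Fix $r$, $\ell$, and $\Delta$. For $K_r$-minor-free graphs, an $(\ell,K)$-decomposition can be computed in polynomial time, with $K$ and the length of the list bounded in terms of $r$ and $\ell$. For graphs of maximum degree at most $\Delta$ that are $K_r$-minor-free or geometric, the same holds with $H=\emptyset$ and with bounds that may also depend on $\Delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decomp}.
\end{proof}

\begin{lemma}\label{lem:hubs}
Fix an $(\ell,K)$-decomposition, an extension, and an optimal basis $O$. There is a basis $B$ in which every hub belongs to an unstable island and $F(B)\le F^*+2\sigma(O)/\ell$.
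\end{lemma}
\begin{proof}
By (R2), assume that $E_b\subseteq O$. Take $w$ from Lemma~\ref{lem:weights}, and put $J_t\triangleq\{e_{v,t}:v\in H\}$. We first make the edges of one set $J_t$ full, and then cut the hubs off along these edges.

Let $Q\subseteq O$ consist of $e_0$, all elements of $O$ in the triples of $J$, and, for each $e\notin J$, two elements of $O$ in the triple of $e$, one of which is $b_e$. Let $Y_t$ be the set of elements in the triples of $J_t$ that are not in $O$, and put $Y\triangleq\bigcup_tY_t$. The set $Q\cup Y$ has no roots, and its full edges form the forest $J$. It is therefore independent.

For each $t$, start from $Q\cup Y_t$ and scan $O\setminus Q$ in order of nonincreasing weight, adding an element whenever independence is preserved. The result $B_t$ spans $O$, so it is a basis. It contains $E_b$, and every edge of $J_t$ is full in it.

For $\theta\ge0$, let $O_\theta\triangleq\{z\in O\setminus Q:w(z)>\theta\}$. The scan rejects exactly $\nu(Q\cup O_\theta\cup Y_t)$ elements of $O_\theta$. The nullity is supermodular, it vanishes on $Q\cup O_\theta\subseteq O$, and the sets $Y_t$ are disjoint. Hence
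\[
\sum_{t=1}^{\ell}|O_\theta\setminus B_t|=\sum_{t=1}^{\ell}\nu(Q\cup O_\theta\cup Y_t)\le\nu(Q\cup O_\theta\cup Y)\le|O_\theta|,
\]
where the last step uses the independence of $Q\cup Y$. Integration over $\theta$ gives $\sum_tw(O\setminus B_t)\le\sigma(O)$.

Define $\lambda(e)\triangleq\sigma(E_b)-\sigma(E_b-b_e)\ge0$. Submodularity gives $\lambda(\E)\le\sigma(E_b)\le\sigma(O)$. Since the sets $J_t$ are disjoint, we can fix $t$ with
\begin{equation}\label{eq:goodt}
w(O\setminus B_t)+\lambda(J_t)\le2\sigma(O)/\ell .
\end{equation}

Starting from $B_t$, process the hubs one at a time. We maintain three properties: the current basis contains $E_b$, every processed hub is in an unstable island, and $e_{v,t}$ is full for every unprocessed hub $v$. If the next hub $v$ is in an unstable island, do nothing. Otherwise, write $e=e_{v,t}=(v,j)$ and perform the following steps.
\begin{enumerate}
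\item Move the root of the island to $j$. By (R1), $\sigma$ is unchanged.
\item Remove $b_e$ and add $d_v$. This gives a basis in which the side of the island containing $v$ is unstable. The previous basis contained $E_b$, so submodularity and monotonicity show that $\sigma$ decreases by at most $\lambda(e)$.
\item Replace $a_e$ by $b_e$. By (R2), $\sigma$ is unchanged.
\end{enumerate}
No node passes from an unstable island to a stable one, and no triple other than that of $e$ changes. Thus the three properties persist. The final basis $B$ satisfies
\[
\sigma(B)\ge\sigma(B_t)-\lambda(J_t)\ge\sigma(O)-w(O\setminus B_t)-\lambda(J_t),
\]
and \eqref{eq:goodt} completes the proof.
\end{proof}

Fix a partition $\mathcal P$ in the list, and let $C$ be the set of edges of $\G-H$ that join different parts. A \emph{plan} for a part $U$ consists of a possibly empty family $\mathcal X$ of disjoint nonempty connected subsets of $U$, together with a set $R$ of edges joining different members of $\mathcal X$. Its cost is
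\[
c\Bigl(U\setminus\bigcup_{X\in\mathcal X}X\Bigr)+\alpha_0\,c\Bigl(\bigcup_{X\in\mathcal X}\delta(X)\setminus C\Bigr)-\alpha_1c(R)+\sum_{X\in\mathcal X}h\bigl(X,R\cap\delta(X)\bigr).
\]
Each part has $2^{O(K^2)}$ plans, and Algorithm~\ref{alg:scheme} enumerates them.

\begin{algorithm}[h]
\caption{Islanding and Reconnection from a Decomposition}\label{alg:scheme}
\begin{algorithmic}[1]
\For{each partition $\mathcal P$ in the list}
\State Find a cheapest plan for each part.
\State Form a basis $A_{\mathcal P}$ whose stable islands and reconnected edges are given by these plans, and whose unstable islands are the components induced by the remaining nodes.
\EndFor
\State \Return a cheapest of $A_1$ and the bases $A_{\mathcal P}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:local}
Let $A$ be the output of Algorithm~\ref{alg:scheme}. For every basis $B$ in which all hubs belong to unstable islands,
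\[
F(A)\le F(B)+\frac{\Lambda(B)}{\ell}+\frac{\alpha_0c(\E)}{\ell}.
\]
If $H=\emptyset$, the last term can be omitted.
\end{lemma}
\begin{proof}
Fix $\mathcal P$, and let $\Sigma$ be the total cost of its cheapest plans. Every cut edge of $A_{\mathcal P}$ touches a stable island. Hence $F(A_{\mathcal P})\le\Sigma+\alpha_0c(C)$.

Modify $B$ so that it contains exactly $m_e$ and $b_e$ from the triple of each $e\in C$. Then add a root from $E_d$ to each component left without a root. The resulting basis $B'$ satisfies $B\setminus B'\subseteq\{a_e:e\in C\}$.

Each stable island of $B'$ is contained in a stable island of $B$, so it avoids $H$. It is spanned by full edges outside $C$, so it lies in one part. No edge of $C$ is reconnected. Therefore $B'$ defines a plan for each part. An edge charged in the plan for $U$ lies inside $U$ or joins $U$ to $H$, so no edge is charged twice. It follows that
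\[
F(B')\ge\Sigma+\alpha_0c\bigl(C\cap\E^{\rm cut}(B')\bigr).
\]
For weights $w$ valid for $B$, we obtain
\[
F(A_{\mathcal P})\le F(B)+\sum_{e\in C}w(a_e)+\alpha_0c\bigl(C\setminus\E^{\rm cut}(B')\bigr).
\]
If $H=\emptyset$, every island of $B'$ lies in one part, and the last term is zero. Now average over the list, in which each edge belongs to $C$ with frequency at most $1/\ell$, and minimize over $w$.
\end{proof}

\begin{theorem}\label{thm:scheme}
Fix $\epsilon>0$, $r$, and $\Delta$, and let $F$ be any objective of the form \eqref{eq:F}. In each case below, a deterministic polynomial-time algorithm finds the stated basis $A$ with $O(N)$ evaluations of $h$.
\begin{enumerate}
\item[(i)] If $\G$ is $K_r$-minor-free, then $A$ has uniform ratio $1-\epsilon$.
\item[(ii)] If $\G$ has maximum degree at most $\Delta$ and is $K_r$-minor-free or geometric, then $F(A)\le F(O)+\epsilon\Lambda(O)$ for every basis $O$. In particular, $A$ has uniform ratio $1-\epsilon$.
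\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:scheme} on the decomposition of Lemma~\ref{lem:decomp} with $\ell=\lceil4/\epsilon\rceil$. The number of partitions and the number of plans per part are bounded, which gives the complexity claims. Part (ii) follows from Lemma~\ref{lem:local} with $H=\emptyset$ and from Lemma~\ref{lem:sens}.

For (i), fix an extension and an optimal basis $O$, and take $B$ from Lemma~\ref{lem:hubs}. Lemma~\ref{lem:sens} gives $\Lambda(B)\le\sigma(B)\le\sigma(O)$. The strategy with unstable singleton islands costs $c(\V)+\alpha_0c(\E)$, and this is at most $\Ft(\emptyset)$ by monotonicity. Since $F^*\le c(\V)$, we get $\alpha_0c(\E)\le\sigma(O)$. Lemma~\ref{lem:local} now yields
\[
F(A)\le F^*+4\sigma(O)/\ell\le F^*+\epsilon\,\sigma(O).
\]
This is \eqref{eq:ratio} with $\rho=1-\epsilon$. The output $A$ does not depend on the extension, so the ratio is uniform.
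\end{proof}

The algorithms accept any island penalty, so they can also enforce the Lyapunov conditions without sampling. This requires a test of those conditions, as does the counterexample step of \cite[Alg.~1]{cheng}.

\begin{corollary}
Suppose that one can decide whether a pair $(X,R)$ is certified. Set $h(X,R)=0$ if it is, and $h(X,R)=c(\V)+1$ otherwise. Then $F^*$ is the least operating cost of a certified strategy. The algorithms of Theorems~\ref{thm:three}--\ref{thm:scheme} return certified strategies, and their guarantees hold for this objective.
\end{corollary}
\begin{proof}
A certified strategy has $F=F_1$, and any other strategy has $F>c(\V)=F(A_1)$. Each algorithm returns a basis that costs at most $F(A_1)$.
\end{proof}

\subsection{Hardness}
We finally show that the constant in \eqref{eq:quarter} is optimal, already for the sampled objective of \cite{cheng}.

\begin{theorem}\label{thm:hard}
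Fix an integer $k\ge5$. Consider the sampled objective \eqref{eq:F}--\eqref{eq:sampled} on $K_{k+2}$-minor-free networks, with linear dynamics, two states per node, and sample sets given in the input. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] some basis $O$ has $F(O)=0$ and $\Lambda(O)\le4$;
\item[(b)] every basis $B$ has $F(B)\ge1-4/k$.
\end{enumerate}
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for general networks satisfies \eqref{eq:quarter} with a constant smaller than $1/4$, and none approximates $F^*$ within any finite factor.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{remark}
The hard networks exclude a fixed minor. Hence the degree bound in Theorem~\ref{thm:scheme}(ii) cannot be dropped unless $\mathrm P=\mathrm{NP}$. Theorem~\ref{thm:scheme}(i) needs no such bound because Lemma~\ref{lem:hubs} uses supermodularity beyond the existence of valid weights.
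\end{remark}

\section{Conclusion}\label{sec:conclusion}
We raised the $1/2$ guarantee for controlled islanding and reconnection to $3/4$ deterministically and to $3-\sqrt5$ in expectation on all networks. On networks that exclude a fixed minor, we raised it to $1-\epsilon$. These ratios hold for every nonincreasing supermodular extension. When the error is measured by sensitivity, the optimal polynomial-time constant on general networks is exactly $1/4$ unless $\mathrm P=\mathrm{NP}$.

The best uniform ratio on general networks remains open, and Theorem~\ref{thm:hard} does not rule out $1-\epsilon$. The constants hidden in Theorem~\ref{thm:scheme} grow very rapidly with $1/\epsilon$, and we have not tested the algorithms numerically. Any of their outputs can be used to initialize the local search of \cite{cheng}, which can only lower the cost.

\appendix
The two proofs postponed from Section~\ref{sec:alg} are given here.

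\subsection{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}
\begin{proof}
Let $\G$ be $K_r$-minor-free, and take $d$, $g$, and $D$ from Lemma~\ref{lem:minor}. By repeatedly deleting a node of minimum degree, order $\V$ so that each node has at most $d$ later neighbors. Let $H$ be the set of nodes of degree at least $d(\ell+1)$.

Each hub has at least $d\ell$ earlier neighbors, and each node is an earlier neighbor of at most $d$ hubs. Thus every $H'\subseteq H$ has at least $\ell|H'|$ earlier neighbors in total. By Hall's theorem, bipartite matching assigns $\ell$ earlier neighbors to each hub, with no node assigned twice. Let $J$ consist of the corresponding edges. It is a forest, since the earliest node of a cycle would have been assigned twice.

Put $L=g\ell$. For each of the $L^g$ sequences of offsets, apply $g$ successive $L$-chops to $\G-H$, starting each search at the first node of its component. Take the resulting components as the parts. Given the earlier offsets, an edge is deleted in the current round for at most one of the $L$ offsets. It therefore joins different parts in at most a fraction $g/L=1/\ell$ of the partitions. Each part lies in a ball of radius $D(L)$ in $\G-H$, where all degrees are less than $d(\ell+1)$. Its size is thus bounded in terms of $r$ and $\ell$. If the degrees of $\G$ are at most $\Delta$, apply the same chops with $H=\emptyset$.

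For a geometric graph, scale the threshold to $1$ and put $L=2\ell$. For each $\theta\in\{0,\dots,L-1\}$, partition the nodes by the grid of half-open squares of side $L$ with a corner at $(\theta,\theta)$. In each coordinate, the endpoints of an edge are separated for at most one $\theta$. Hence the edge joins different parts with frequency at most $2/L=1/\ell$. A grid square is covered by $4L^2$ squares of side $1/2$, and the nodes in each of these form a clique. So we may take $K=16\ell^2(\Delta+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
A Label Cover instance is a bipartite graph with sides $\mathcal U$ and $\mathcal W$, without isolated vertices, together with a map $\pi_{uv}:[L]\to[L]$ for each edge $(u,v)\in\mathcal U\times\mathcal W$. A labeling $\lambda:\mathcal U\cup\mathcal W\to[L]$ satisfies $(u,v)$ if $\pi_{uv}(\lambda(u))=\lambda(v)$.

\begin{lemma}[\cite{almss,raz}]\label{lem:lc}
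For every $\zeta>0$, there is an $L$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\zeta$ of the edges.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance from Lemma~\ref{lem:lc} with $\zeta=k^{-9}$. Both $k$ and $L$ are constants.

\emph{The network.} There are $k$ \emph{centers} $1,\dots,k$. For each $u\in\mathcal U$, there is a block $N_u\triangleq\{u\}\times[k]^L$ of further nodes. Each center is adjacent to every other node, and there are no other edges. The graph has treewidth at most $k$, so it is $K_{k+2}$-minor-free. Each center has cost $1/k$, and all other node and edge costs are zero. For $l\in[L]$, $t\in[k]$, and $X\subseteq\V$, define
\[
N_{u,l,t}\triangleq\{(u,\xi)\in N_u:\xi_l=t\},\qquad
\mu_{u,l,t}(X)\triangleq\frac{|X\cap N_{u,l,t}|}{k^{L-1}},\qquad
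\mu_u(X)\triangleq\frac{|X\cap N_u|}{k^L}.
\]

\emph{The penalty.} A random \emph{test} chooses $v\in\mathcal W$ with probability proportional to its degree, and then chooses $k$ independent uniform neighbors $u_1,\dots,u_k$ of $v$. Each $(u_j,v)$ is a uniformly distributed edge. Let $p_u\triangleq\Pr[u_1=u]$. Labels $l_1,\dots,l_k$ are \emph{consistent} with the test if the values $\pi_{u_jv}(l_j)$ are all equal. Put
\[
\operatorname{val}_t(X)\triangleq\mathbb E\Bigl[\max_{l_1,\dots,l_k\text{ consistent}}\ \frac1k\sum_{j=1}^k\mu_{u_j,l_j,t}(X)\Bigr]\in[0,1],
\]
where an empty maximum is zero. The desired penalty is
\begin{equation}\label{eq:hardh}
h(X,R)=\frac1k\sum_{t=1}^k\mathbf 1[t\in X]\,\Bigl(1-\mathbf 1\bigl[X\cap[t-1]=\emptyset\bigr]\operatorname{val}_t(X)\Bigr).
\end{equation}
Call a center $t$ a \emph{leader} of a basis $B$ if it is the smallest center in a stable island, and denote that island by $X^t$. With the penalty \eqref{eq:hardh},
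\begin{equation}\label{eq:hardF}
F(B)=1-\frac1k\sum_{t\text{ a leader}}\operatorname{val}_t(X^t).
\end{equation}

\emph{Realization by samples.} There are polynomially many tests. Hence the last factor in \eqref{eq:hardh} is a weighted average of polynomially many nonnegative functions of $X$. Each depends on the membership of at most $k+k^{L+1}$ nodes, none of which is $t$. Expand each function over its membership patterns and collect equal terms. In polynomial time, this writes $h$ as a sum of terms
\begin{equation}\label{eq:pattern}
\omega\,\mathbf 1\bigl[t\in X,\ T^+\subseteq X,\ T^-\cap X=\emptyset\bigr].
\end{equation}
Here $\omega>0$ is rational, $t$ is a center, $T^+$ and $T^-$ are disjoint subsets of $\V-t$, and the triples $(t,T^+,T^-)$ are distinct.

Let $x_i=(y_i,z_i)\in\mathbb R^2$, $f_i(x_i)=-x_i+(z_i,0)$, and $f_{ij}(x_i,x_j)=(z_j,0)$. Choose $W_i=\frac12\|x_i\|^2$, $W_{ij}=0$, $k_1=2$, and $k_2=1$. Then
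\[
\Phi_X(x)=\sum_{i\in X}y_i\Bigl(z_i+\sum_{j\in\mathcal N_i\cap X}z_j\Bigr).
\]
For each term \eqref{eq:pattern}, take the sample with $y_t=\omega$, $z_t=1-|T^+|$, $z_j=1$ on $T^+$, $z_j=-1$ on $T^-$, and all other entries zero. Since $t$ is adjacent to every other node, this sample gives
\[
\Phi_X=\omega\,\mathbf 1[t\in X]\,\bigl(1-|T^+\setminus X|-|T^-\cap X|\bigr),
\]
whose positive part is \eqref{eq:pattern}. Let $\Omega_{\rm s}$ consist of these samples, which are distinct. Set $\alpha_2=|\Omega_{\rm s}|$ and $\widehat\Omega_{\rm s}=\{0\}$, and choose $\beta=\gamma$ so large that $\Omega_{\rm s}\subseteq\Omega$. Since $\Psi_{X,R}(0)=0$, the penalty \eqref{eq:sampled} equals \eqref{eq:hardh}.

\emph{Satisfiable instances give case (a).} Let $\lambda$ satisfy all edges. The sets $S_t\triangleq\{t\}\cup\bigcup_uN_{u,\lambda(u),t}$, for $t\in[k]$, partition $\V$. Let $O$ be a basis with roots $s_1,\dots,s_k$ whose full edges are those joining each $t$ to the other nodes of $S_t$. The labels $\lambda(u_j)$ are consistent with every test, so for all $X$,
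\begin{equation}\label{eq:lip}
1-\operatorname{val}_t(X)\le\sum_up_u\frac{|N_{u,\lambda(u),t}\setminus X|}{k^{L-1}} .
\end{equation}
In particular, $\operatorname{val}_t(S_t)=1$ and $F(O)=0$.

Give weight $1/k$ to each of $s_1,\dots,s_k$. For every full edge of $O$ with an endpoint in $N_u$, give weight $p_u/k^L$ to each element of its triple. All other weights are zero, and the total is $1+3\sum_up_u=4$.

To check that these weights are valid, let $B$ be any basis. By \eqref{eq:hardF}, $F(B)$ is the sum of $1/k$ for each center that is not a leader and of $(1-\operatorname{val}_t(X^t))/k$ for each leader $t$. The roots among $s_1,\dots,s_k$ that belong to $B$ lie in distinct stable islands, each of which has a leader. So the first contribution is at most the weight of the roots in $O\setminus B$. By \eqref{eq:lip}, a leader $t$ contributes at most $p_u/k^L$ for each node of $N_{u,\lambda(u),t}\setminus X^t$, summed over $u$. The edge from $t$ to such a node is full in $O$ and not in $B$, so its triple has an element of that weight in $O\setminus B$. These edges are distinct. Thus $F(B)\le w(O\setminus B)$, and $\Lambda(O)\le4$.

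\emph{Instances of value at most $\zeta$ give case (b).} We claim that, for all $t$ and $X$,
\begin{equation}\label{eq:sound}
\operatorname{val}_t(X)\le\sum_up_u\mu_u(X)+\frac3k .
\end{equation}
Define the lists $\mathcal L_u\triangleq\{l:\mu_{u,l,t}(X)>\mu_u(X)+1/k\}$. Under the uniform measure on $N_u$, the functions $k\mathbf 1[\xi_l=t]-1$, for $l\in[L]$, are orthogonal and have squared norm $k-1$. Their inner products with the indicator of $X$ are $\mu_{u,l,t}(X)-\mu_u(X)$. Bessel's inequality therefore gives $|\mathcal L_u|\le k^3$.

Say that positions $i\ne j$ of a test \emph{collide} if $\pi_{u_iv}(\mathcal L_{u_i})$ and $\pi_{u_jv}(\mathcal L_{u_j})$ intersect. Draw two independent labelings $\lambda,\lambda'$ of $\mathcal U$, choosing each label uniformly from its list, or arbitrarily if the list is empty. Extend $\lambda$ to each $v\in\mathcal W$ by $\lambda(v)=\pi_{u'v}(\lambda'(u'))$, where $u'$ is a uniform neighbor of $v$. The expected fraction of edges satisfied by $\lambda$ is at least $k^{-6}$ times the probability that positions $1$ and $2$ collide. That probability is thus at most $k^6\zeta$. By the union bound, some pair collides with probability at most $k^8\zeta=1/k$.

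If no pair collides, a consistent tuple has $l_j\in\mathcal L_{u_j}$ for at most one $j$. The maximum in the definition of $\operatorname{val}_t$ is then at most $2/k+\frac1k\sum_j\mu_{u_j}(X)$. Otherwise it is at most $1$. Taking expectations proves \eqref{eq:sound}.

The islands of distinct leaders are disjoint, so $\sum_t\mu_u(X^t)\le1$ for every $u$. Summing \eqref{eq:sound} over the at most $k$ leaders gives $\sum_t\operatorname{val}_t(X^t)\le4$. By \eqref{eq:hardF}, $F(B)\ge1-4/k$.

\emph{Consequences.} Suppose that an algorithm satisfies \eqref{eq:quarter} with a constant $0\le\theta<1/4$. Choose $k\ge5$ with $4\theta<1-4/k$. Its output costs at most $4\theta$ in case (a) and more than $4\theta$ in case (b), so it distinguishes the two cases. An algorithm with a finite multiplicative guarantee also distinguishes them, because $F^*=0$ in case (a).
\end{proof}

\end{document}
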